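\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Instability and Sustained Oscillations\\
for a Dead Oil Isotherm Problem\\
with Time-Independent Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the planar dead oil isotherm system, with homogeneous
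Dirichlet conditions and uniformly positive coefficients, comes to
rest when its control does not depend on time. The steady state is
always unique, but we show that it can be unstable. We then construct
one set of smooth coefficients for which every smooth flow on a closed
manifold appears, up to an arbitrarily small $C^1$ error, as the slow
modulation of a locally attracting oscillation. Only the control is
varied.
\end{abstract}


\section{Introduction}

This paper concerns the long-time behaviour of the dead oil isotherm
system
\begin{equation}
\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right)
& \text{in } \Omega\times(0,\infty),\\
\partial_t p-\dv\left(d(u)\nabla p\right)=f
& \text{in } \Omega\times(0,\infty),\\
u|_{\partial\Omega}=p|_{\partial\Omega}=0,\quad
(u,p)|_{t=0}=(u_0,p_0),
\end{cases}
\end{equation}
on a smooth bounded domain $\Omega\subset\R^2$.

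The system describes two-phase flow in an oil reservoir \cite{GM}. The
unknowns are the reduced oil saturation $u$ and the global pressure
$p$, and the control $f$ represents the wells. Sidi Ammi and Torres
\cite{ST} minimize a cost containing the term
$\frac{\beta_2}{2}\|\partial_t f\|_2^2$, which favours wells run at
constant rates. They also bound $\partial_t u$ and $\partial_t p$ by a
Gronwall argument in which $\partial_t f$ is the forcing. This suggests
a question: \emph{if $\partial_t f=0$, does the reservoir come to
rest?} There are reasons to expect so. The system has no reaction
terms, and its diffusion matrix is triangular with positive
eigenvalues. Moreover, each $f$ has exactly one steady state, and no
other steady state can bifurcate from it.

The answer is nevertheless negative. Take $g\equiv1$. If $d$ is
constant or $\varphi$ is affine, then the distance to the steady state
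decays exponentially. When both nonlinearities are present, a core of
weak capillary diffusion inside a zone of low mobility can make the
steady state unstable, even with $\varphi'$ and $d$ monotone. Our main
result, Theorem~\ref{thm:main}, gives one pair $(\varphi,d)$ with the
following property. For every domain and every smooth vector field $X$
on a closed manifold $\cM$, some time-independent $f$ produces an
attracting invariant manifold $\cM\times S^1$. The motion on it is a
fast rotation of $S^1$ together with a slow motion as close as we
please to that of $X$. Stable periodic regimes, attracting tori of any
dimension and chaos therefore all occur. The pair $(\varphi,d)$ is
built for this purpose and is smooth but not analytic. The attraction
is local, and we give no bound on the size of $f$.

Earlier work on \eqref{P} treats existence and regularity of optimal
solutions \cite{ST}, optimality conditions \cite{ST2} and the control
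of steady states \cite{SMT}. We know of no study of the stability of
these states. Convergence to equilibrium for systems with small
cross-diffusion is proved in \cite{ARSW}. Oscillations in which a
diffusive field acts as a delay, in a problem with a reactive boundary
condition, are studied in \cite{PS}.

The closest results are those on realization of vector fields.
Pol\'a\v{c}ik, Rybakowski, Prizzi and Dancer \cite{DP,PR,PrR} realize
vector fields and jets in scalar parabolic equations by choosing the
nonlinearity. Vakulenko \cite{V1,V2} treats reaction-diffusion systems,
and in \cite{V2} keeps the reaction terms fixed while varying the
sources and the diffusion coefficients. From these works we take the
strategy of reducing to a centre manifold and proving linear
independence of products of eigenfunctions. Their usual starting point,
a multiple eigenvalue at zero, does not exist for \eqref{P}. Their
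conclusion also fails here, because a vector field with two hyperbolic
zeros would produce two steady states. We use instead many small
oscillators with frequencies in exact resonance, which is the origin of
the factor $S^1$.

Section~\ref{sec2} fixes the notation and states the known results that
we use. Section~\ref{sec3} deals with the steady state and the stable
cases. The instability is established in Section~\ref{sec4}, and the
main theorem in Section~\ref{sec5}.


\section{Notation and Functional Spaces}\label{sec2}

We work under two hypotheses.
\begin{description}
\item[(H1)] $\varphi,g,d\in C^\infty(\R)$ and
$0<c_1\le\varphi',g,d\le c_2$.
\item[(H2)] $f\in C^\infty(\bar\Omega)$ does not depend on $t$.
\end{description}
A triple $(\varphi,g,d)$ satisfying (H1) is called a \emph{law}. The
bounds are placed on $\varphi'$, rather than on $\varphi$ as in
\cite{ST}, so that the system is parabolic. It generates a smooth local
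semiflow on $\mathcal X=W_0^{1,4}(\Omega)^2$, and solutions are smooth
for $t>0$ \cite{A}.

Let $\Delta\Phi=f$ with $\Phi|_{\partial\Omega}=0$. Using the Kirchhoff
transforms
\[
H(s)=\int_0^s\frac{\varphi'}{g},\qquad
K(s)=\int_0^s\frac{d\,\varphi'}{g},
\]
we introduce $Z=(\mu,\nu)=(p+H(u),\,K(u)-\Phi)$. This is a smooth change
of variables in $\mathcal X$, and \eqref{P} becomes
\begin{equation}
\label{eq:flux}
\partial_t u=\dv(g\nabla\mu),\qquad
\partial_t p=\dv(d\nabla\mu)-\Delta\nu .
\end{equation}

Suppose that $g\equiv1$. Put $a=1/(d\varphi')$ and regard
$\mm=(a,d)$ as a function of $\sigma=K(u)$. Every smooth curve $\mm$ with
values in a compact subset of $(0,\infty)^2$ comes from a law, namely
$u=\int_0^\sigma a$ and $\varphi'=1/(ad)$. System \eqref{eq:flux} reads
\begin{equation}
\label{eq:Z}
\cC_m\partial_tZ+\cA_mZ=0,\qquad m=\mm(\Phi+\nu),
\end{equation}
where
\[
\cC_mZ=(a\nu,\ \nu/d-\mu),\qquad
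\cA_mZ=\big(-\Delta\mu,\ -\Delta\nu+\dv(d\nabla\mu)\big).
\]
Its linearization at $Z=0$ is obtained by taking $m=\mm\circ\Phi$.

Let $G$ be $\R^2$ or a smooth bounded domain. A \emph{medium} is a
measurable map $m=(a,d)$ from $G$ to a compact subset of $(0,\infty)^2$
that equals $\one=(1,1)$ outside a bounded set. It is \emph{planar} if
$G=\R^2$. Its \emph{eigenvalues}, counted with algebraic multiplicity,
are those of the pencil
\[
\cP_m(\lambda)=\lambda\cC_m+\cA_m:H_0^1(G)^2\to H^{-1}(G)^2 .
\]
In the plane we consider only $\lambda$ in the sector
$\Sigma=\{\lambda\ne0:|\arg\lambda|<3\pi/4\}$. Operator norms refer to
$\|Z\|_\lambda^2=|\lambda|\|Z\|_2^2+\|\nabla Z\|_2^2$ and its dual norm.
For media with values in a fixed compact set,
\begin{equation}
\label{eq:Lip}
\|\cP_m(\lambda)-\cP_{m'}(\lambda)\|\le C\|m-m'\|_\infty
\quad\text{for all }\lambda\in\Sigma .
\end{equation}
In the plane, replacing $m(x)$ by $m(\sqrt s\,x)$ and $\lambda$ by
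$s\lambda$ preserves $\|\cP_m(\lambda)^{-1}\|$.

Pairings $\langle\cdot,\cdot\rangle$ are bilinear. A \emph{left
eigenvector} is a nonzero solution $Y=(\xi,\eta)\in H_0^1(G)^2$ of the
transposed system
\begin{equation}
\label{eq:adj}
\Delta\eta=\lambda(a\xi+\eta/d),\qquad
\Delta\xi=\dv(d\nabla\eta)-\lambda\eta .
\end{equation}
We write $D(x,r)$ for discs and $I_n,K_n$ for the modified Bessel
functions. Square roots have positive real part.

We shall use four known results. The first is the Carleman estimate of
\cite{IP}, with the observation set placed outside the support of the
function.

\begin{lemma}[\cite{IP}]
\label{lem:Carleman}
For each disc $B$ there are a bounded weight $w$ and constants $C,s_0$
with the following property. If $v\in H^1$ and $F_0,F\in L^2$ are
supported in $B$ and $\Delta v=F_0+\dv F$, then for $s\ge s_0$
\[
s^3\|e^{sw}v\|_2^2+s\|e^{sw}\nabla v\|_2^2
\le C\left(\|e^{sw}F_0\|_2^2+s^2\|e^{sw}F\|_2^2\right).
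\]
\end{lemma}

\begin{lemma}[Operator Rouch\'e theorem \cite{GS}]
\label{lem:Rouche}
Let $A(\lambda)$ and $A'(\lambda)$ be holomorphic families of Fredholm
operators near a closed disc. Suppose that on its boundary $A$ is
invertible and $\|A^{-1}(A'-A)\|<1$. Then the two families have the same
number of eigenvalues in the disc.
\end{lemma}

\begin{lemma}[Centre manifold theorem \cite{S}; see also \cite{HI}]
\label{lem:CM}
Let $\Phi_\gamma(x)$ be smooth in $x$ and in a finite-dimensional
parameter $\gamma$. Suppose that at $\gamma_0$ the linearization of
\eqref{eq:Z} has no eigenvalue with positive real part, and let
$\mathcal X_c$ be the spectral subspace of its imaginary eigenvalues.
Given $k$, there is a neighbourhood of $0$ in $\mathcal X$ that
contains, for all $\gamma$ near $\gamma_0$, a locally invariant graph
$\mathcal W_\gamma$ over $\mathcal X_c$ through $0$. The graph and the
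vector field on it are $C^k$ jointly with $\gamma$. The Taylor
coefficients of the graph at $0$ are uniquely determined by the
invariance equation. For $t\ge1$,
\[
\dist(Z(t),\mathcal W_\gamma)\le Ce^{-ct}\dist(Z(0),\mathcal W_\gamma)
\]
as long as the solution stays in the neighbourhood.
\end{lemma}

\begin{lemma}[\cite{HPS}]
\label{lem:HPS}
Let a closed submanifold be invariant and normally hyperbolic, with
contracting normal directions, for a $C^1$ diffeomorphism. Every
$C^1$-close map has a $C^1$-close invariant manifold. This manifold
attracts nearby orbits exponentially and is the maximal invariant set in
a fixed neighbourhood.
\end{lemma}


\section{Uniqueness and Stability of the Steady State}\label{sec3}

\begin{theorem}
\label{thm:steady}
Under (H1)--(H2), problem \eqref{P} has exactly one steady state
$(\bar u,\bar p)$, and zero is not an eigenvalue of the linearization
there. If $d$ is constant, or if $\varphi'$ and $g$ are both constant,
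then every solution satisfies, on its interval of existence,
\[
\|u(t)-\bar u\|_2+\|p(t)-\bar p\|_2
\le Ce^{-ct}\left(\|u_0-\bar u\|_2+\|p_0-\bar p\|_2\right),
\]
where $C,c>0$ depend only on $c_1$, $c_2$ and $\Omega$.
\end{theorem}

\begin{proof}
At a steady state, the first equation of \eqref{eq:flux} gives $\mu=0$
and the second then gives $\nu=0$. Thus $\bar u=K^{-1}(\Phi)$ and
$\bar p=-H(\bar u)$. The same argument applies to the linearized
equations.

Put $\tilde p=p-\bar p$ and
$E=\int_\Omega\int_{\bar u}^u(K(s)-\Phi)\,ds\,dx$. Then $E$ is comparable
to $\|u-\bar u\|_2^2$ and to $\|\nu\|_2^2$, and
$E'=-\int g\nabla\mu\cdot\nabla\nu$.

If $d$ is constant, then $\partial_t\tilde p=d\Delta\tilde p$ and
$\mu=\tilde p+\nu/d$. Hence
$E'\le-c\|\nabla\nu\|_2^2+C\|\nabla\tilde p\|_2^2$, and
$E+C'\|\tilde p\|_2^2$ decays exponentially for $C'$ large.

If $\varphi'$ and $g$ are constant, then
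$\mu=\tilde p+(\varphi'/g)(u-\bar u)$ and
$\partial_t\mu=\dv((d+\varphi')\nabla\mu)-\Delta\nu$. Therefore
\begin{gather*}
\frac{d}{dt}\Big(\tfrac12\|\mu\|_2^2+E/g\Big)
=-\int(d+\varphi')|\nabla\mu|^2,\\
\frac12\frac{d}{dt}\|\tilde p\|_{H^{-1}}^2
=\int\nu\tilde p-\int d\,\nabla\mu\cdot\nabla(-\Delta)^{-1}\tilde p
\le-c\|\nu\|_2^2+C\|\nabla\mu\|_2^2 .
\end{gather*}
We add a small multiple of the second line to the first and apply
Poincar\'e's inequality.
\end{proof}


\section{Existence of Unstable Steady States}\label{sec4}

From now on $g\equiv1$.

\begin{theorem}
\label{thm:unstable}
There is a law with $g\equiv1$ and with $\varphi'$ and $d$ nonincreasing
such that, for every $\Omega$, some $f\in C_c^\infty(\Omega)$ gives a
steady state whose linearization has a nonreal eigenvalue with positive
real part.
\end{theorem}

\begin{proof}
We construct an unstable planar medium and then shrink it into
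$\Omega$. Two lemmas are needed, and both are used again in
Section~\ref{sec5}.

\begin{lemma}
\label{lem:res}
Let $\lambda\in\Sigma$.
\begin{enumerate}
\item[(a)] $\|\cP_\one(\lambda)^{-1}\|\le C$, with $C$ independent of
$G$ and $\lambda$.
\item[(b)] For every medium, $\cP_m(\lambda)$ is Fredholm of index zero.
\item[(c)] For a smooth planar medium, $\cP_m(\lambda)^{-1}$ exists and
is uniformly bounded for small and for large $|\lambda|$. Hence each
closed subsector of $\Sigma$ contains finitely many eigenvalues, and the
inverse is bounded in it away from them.
\end{enumerate}
\end{lemma}

\begin{proof}
For smooth $m$ put $\tilde u=a\nu$, $\tilde p=\mu-\nu/d$ and
$\phi=1/(ad)$. The equation $\cP_m(\lambda)Z=(F_1,F_2)$ becomes
\begin{equation}
\label{eq:tri}
\begin{aligned}
\lambda\tilde p-\dv(d\nabla\tilde p)&=-F_2-\dv(\phi\tilde u\nabla d),\\
\lambda\tilde u-\dv(\phi\nabla\tilde u)
&=F_1+\Delta\tilde p+\dv(\tilde u\nabla\phi).
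\end{aligned}
\end{equation}
After multiplication by $e^{-\ii\arg\lambda/2}$, the operators on the
left are coercive for $\|\cdot\|_\lambda$. The terms containing
$\nabla d$ and $\nabla\phi$ have norm $O(|\lambda|^{-1/2})$, and the rest
of the system is triangular. This gives (a), and (c) for large
$|\lambda|$.

On a bounded domain $\cA_m$ is invertible and $\cC_m$ is compact, so (b)
holds. Now let $G=\R^2$ and $|\lambda|=1$. Testing the two equations
successively with $\bar\mu$ and $\bar\nu$ gives
$\|Z\|_{H^1}\le C(\|\cP_mZ\|_{H^{-1}}+\|Z\|_2)$. The Fourier transform
gives $\|Z\|_2\le C\|\cP_\one Z\|_{H^{-2}}$. Hence
\[
\|Z\|_{H^1}\le C\|\cP_mZ\|_{H^{-1}}+C\|(\cP_m-\cP_\one)Z\|_{H^{-2}},
\]
where $C$ depends only on the range of $m$. By duality and the Rellich
and Sobolev embeddings, $\cP_m-\cP_\one:H^1\to H^{-2}$ is compact, with
norm at most $C|\{m\ne\one\}|^{1/4}$. Thus $\cP_m$ is semi-Fredholm, and
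deforming $m$ linearly to $\one$ shows that its index is zero.

A general $\lambda$ is reduced to $|\lambda|=1$ by a dilation that
multiplies $|\{m\ne\one\}|$ by $|\lambda|$. This proves (b), and for small
$|\lambda|$ the last term above is absorbed. The final assertion of (c)
follows from the analytic Fredholm theorem.
\end{proof}

\begin{lemma}
\label{lem:glue}
Let $m^1,\dots,m^N$ be planar media with values in a fixed compact set,
equal to $\one$ outside a fixed disc $B$ centred at $0$. Let the discs
$D(x_j,R)\subset G$ be disjoint. Put $m=m^j(\cdot-x_j)$ on $x_j+B$ and
$m=\one$ elsewhere. For $A>0$ let
\[
\Sigma_A=\{\lambda\in\Sigma:
\|\cP_{m^j}(\lambda)^{-1}\|\le A\text{ for all }j\}.
\]
If $R$ is large, depending only on $A$, $N$, $B$ and the compact set,
then $m$ has no eigenvalue in $\Sigma_A$. Moreover, in any closed disc of
$\Sigma$ with boundary in $\Sigma_A$, the number of eigenvalues of $m$ is
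the sum of those of the $m^j$.
\end{lemma}

\begin{proof}
We use a Birman--Schwinger factorization. Let
$TZ=(\sqrt\lambda\,Z,\nabla Z)$. Then $\cP_m=\cP_\one+T^\top UT$, where
$U$ is a bounded matrix function, independent of $\lambda$ and supported
in $\bigcup_j(x_j+B)$. On $\bigoplus_jL^2(x_j+B)^6$ consider
\[
\mathcal K(\lambda)=I+UT\cP_\one(\lambda)^{-1}T^\top .
\]
Families of the forms $I+XY$ and $I+YX$ are Fredholm together and have
the same eigenvalues and multiplicities. The same is therefore true of
$\mathcal K$ and $\cP_m$, and $\mathcal K^{-1}=I-UT\cP_m^{-1}T^\top$. Let
$\mathcal K_j$ be the corresponding planar operator for
$m^j(\cdot-x_j)$. Then $\|\mathcal K_j^{-1}\|\le1+CA$ on $\Sigma_A$.

If $\cP_\one(\lambda)Z=0$ in $D(x,R)$, then, uniformly in
$\lambda\in\Sigma$,
\begin{equation}
\label{eq:int}
\sup_{D(x,R/2)}|TZ|\le CR^{-1}\|TZ\|_{L^2(D(x,R))}.
\end{equation}
To see this, scale to $R=1$. The triangular form \eqref{eq:tri} gives
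Caccioppoli's inequality with a constant independent of $\lambda$. We
apply it to $TZ$ and its derivatives, which solve the same system, and
use the Sobolev embedding.

Let $F\in L^2(x_j+B)^6$. The function $\cP_\one^{-1}T^\top F$ on $G$
solves the homogeneous system in $D(x_{j'},R)$ for $j'\ne j$. Its
difference from the analogous function on $\R^2$ does so in $D(x_j,R)$.
By \eqref{eq:int} and Lemma~\ref{lem:res}(a),
$\|\mathcal K-\bigoplus_j\mathcal K_j\|\le C/R$ on $\Sigma$. A Neumann
series and Lemma~\ref{lem:Rouche} give the two conclusions.
\end{proof}

We return to the theorem. With $r=|x|$, take the radial coefficients
\[
(\varphi',d)=
\begin{cases}
(1/c_*,\,d_*),& r<1/2,\\
(1,\,d_*),& 1/2<r<1,\\
(1,\,1),& r>1,
\end{cases}
\]
where $c_*>1$ and $d_*$ is small. Write $c=1/\varphi'$,
$\lambda=d_*\kappa^2$ and $\rho=\nu-d\mu$. The eigenvalue problem is
\begin{align*}
\Delta\rho&=\kappa^2\rho,&
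\Delta\mu&=\kappa^2c\,(\rho+d_*\mu)&&(r<1),\\
\Delta\rho&=\lambda\rho,&
\Delta\mu&=\lambda(\rho+\mu)&&(r>1).
\end{align*}
At $r=1$ the functions $\mu,\mu_r,\rho_r$ are continuous, and
$\rho(1+)=\rho(1-)-(1-d_*)\mu(1)$.

Put $k_\lambda=K_0(\sqrt\lambda\,r)/K_0(\sqrt\lambda)$ and
$\beta(\lambda)=\partial_rk_\lambda(1)$. The decaying radial solutions in
$r>1$ are
\[
\rho=\rho(1+)k_\lambda,\qquad
\mu=\mu(1)k_\lambda+\rho(1+)\,\lambda\partial_\lambda k_\lambda .
\]
The matching conditions are thus
\begin{equation}
\label{eq:match}
\rho_r(1)=\beta\rho(1+),\qquad
\mu_r(1)=\beta\mu(1)+\lambda\beta'\rho(1+).
\end{equation}
As $\lambda\to0$ in $\Sigma$, we have $\beta\sim2/\log\lambda$ and
$\lambda\beta'/\beta\to0$. We parametrize the regular radial solutions in
$r<1$ by $\rho=A_1I_0(\kappa r)$ and $\mu(0)=A_2/\beta$. As $d_*\to0$ we
have $d_*/\beta\to0$, so \eqref{eq:match} tends to the system
\[
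A_1\kappa^2\int_0^1I_0(\kappa r)\,r\,dr=-A_2,\qquad
A_1\kappa^2\int_0^1c\,I_0(\kappa r)\,r\,dr=A_2 ,
\]
locally uniformly in $\kappa^2\in\Sigma$. Up to sign, its determinant is
\[
\kappa\left(2I_1(\kappa)+\tfrac12(c_*-1)I_1(\kappa/2)\right).
\]

On the ray $\arg\kappa=\pi/8$ we have
$I_1(\kappa)/I_1(\kappa/2)\sim e^{\kappa/2}/\sqrt2$. This ratio winds
around the origin, so it is real and negative at some point $\kappa_0$
of the ray. Choose
\[
c_*=1-4I_1(\kappa_0)/I_1(\kappa_0/2)>1 .
\]
The limiting determinant vanishes at $\kappa_0$ but not identically. By
Hurwitz's theorem, for small $d_*$ there is an eigenvalue with argument
close to $\pi/4$. Fix such a $d_*<1$.

Next we smooth the two jumps monotonically, in thin layers inside the
unit disc. The radial equations form a first-order system for
$(\mu,\nu,\mu_r,\nu_r-d\mu_r)$ that contains no derivative of the medium.
The matching determinant therefore changes by an amount that tends to
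zero with the width of the layers, and the unstable eigenvalue persists.

Choose a radial $\bar u\in C_c^\infty(\R^2)$ with $\bar u_r<0$ for
$0<r<2$ and $\bar u=0$ for $r\ge2$. The smoothed coefficients are
constant near $r=0$ and for $r\ge1$, so they are smooth nonincreasing
functions of $\bar u$. Extended by constants, they define a law. For
this law $\Phi=K(\bar u)$ gives our medium.

Finally, assume $0\in\Omega$. By Lemma~\ref{lem:glue} with $N=1$, the
eigenvalue persists in $G=L\Omega$ for large $L$. The substitution
\begin{equation}
\label{eq:scale}
(u,p)(x,t)\mapsto(u,p)(Lx,L^2t),\qquad f(x)\mapsto L^2f(Lx)
\end{equation}
brings the problem back to $\Omega$ without changing the law.
\end{proof}


\section{Existence of Attractors with Prescribed Dynamics}\label{sec5}

\begin{theorem}
\label{thm:main}
There is a law with $g\equiv1$ that has the following property. Let
$\Omega\subset\R^2$ be a smooth bounded domain and $\Omega_0$ a nonempty
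open subset. Let $X$ be a smooth vector field on a closed manifold
$\cM$, and let $\delta>0$. Then there exist $f\in C_c^\infty(\Omega_0)$
with $\int f=0$, numbers $\omega>0$ and $\varepsilon\in(0,\delta)$, and a
$C^1$ embedding of $\cM\times S^1$ into $\mathcal X$ such that:
\begin{enumerate}
\item[(i)] the image is invariant under \eqref{P} and attracts a
neighbourhood of itself in $\mathcal X$ exponentially;
\item[(ii)] on the image, \eqref{P} takes the form
\[
\dot y=\varepsilon\omega\big(X(y)+r_1(y,\theta)\big),\qquad
\dot\theta=\omega\big(1+\varepsilon r_2(y,\theta)\big),
\]
with $\|r_1\|_{C^1}+\|r_2\|_{C^1}<\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first find a planar medium with a single pair of critical
eigenvalues, and use it to define the law. We then place $N$ copies of
this oscillator in resonance. Small changes of $\Phi$ near the first
copy will prescribe the Taylor expansion of the equation on the centre
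manifold.

\medskip\noindent\emph{Step 1: eigenvectors at infinity.}

\begin{lemma}
\label{lem:far}
Let $Z=(\mu,\nu)$ and $Y=(\xi,\eta)$ be right and left eigenvectors of a
planar medium for $\lambda=\kappa^2\in\Sigma$. For all but finitely many
unit vectors $e$, at $x=re$ and as $r\to\infty$,
\begin{gather*}
\mu\sim\nu\sim c\,r^se^{-\kappa r},\qquad
\eta\sim c'r^{s'}e^{-\kappa r},\\
\nabla\mu=-\kappa\mu\,(e+o(1)),\qquad
\nabla\eta=-\kappa\eta\,(e+o(1)),
\end{gather*}
where $c,c'\ne0$ and $s,s'\in\{\pm1/2\}$.
\end{lemma}

\begin{proof}
Both $v=(\mu,\nu)$ and $v=(\eta,\xi)$ satisfy a system of the form
\begin{equation}
\label{eq:form}
\Delta v_1=O(|v|),\qquad \Delta v_2=\dv(d\nabla v_1)+O(|v|).
\end{equation}
Suppose that $v_1$ vanishes near infinity. Then so does $v_2$, by
$\Delta\mu=\lambda a\nu$ or by the first equation of \eqref{eq:adj}. In
the weighted norms of Lemma~\ref{lem:Carleman} we obtain
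\[
s^3\|v_1\|^2+s\|\nabla v_1\|^2\le C\|v\|^2,\qquad
s^3\|v_2\|^2\le C\|v\|^2+Cs^2\|\nabla v_1\|^2\le C's\|v\|^2 .
\]
For large $s$ this forces $v=0$, which is excluded.

Near infinity $(\lambda-\Delta)^2v_1=0$. Let $k\in\{1,2\}$ be the least
power of $\lambda-\Delta$ that annihilates $v_1$ there. After a cutoff,
$v_1=\Gamma_k*F$ near infinity, where $F\in C_c^\infty$ and
\[
\Gamma_1=\frac{K_0(\kappa r)}{2\pi},\qquad
\Gamma_2=\frac{rK_1(\kappa r)}{4\pi\kappa}.
\]
Hence, with $C_k\ne0$,
\[
\partial^\alpha v_1(re)
=C_kr^{k-3/2}e^{-\kappa r}\big((-\kappa e)^\alpha A(e)+o(1)\big),
\qquad A(e)=\int e^{\kappa e\cdot y}F(y)\,dy .
\]
The Fourier coefficients of $A$ are
$\int I_n(\kappa|y|)e^{-\ii n\arg y}F\,dy$. By the addition theorem for
$K_0$, these are, up to a constant, the coefficients of
$\Gamma_1*F=(\lambda-\Delta)^{k-1}v_1$ in its expansion in
$K_n(\kappa r)e^{\ii n\theta}$. They do not all vanish, so the analytic
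function $A$ has finitely many zeros. Finally, $\nu=\Delta\mu/\lambda$
near infinity.
\end{proof}

We shall combine this lemma with the following fact:
\begin{equation}
\label{eq:indep}
\begin{gathered}
\text{functions }F_j\sim c_jr^{s_j}e^{-E_jr}\text{, with }c_j\ne0,\
s_j\in\R\text{ and distinct }E_j\in\C,\\
\text{are linearly independent over }\C .
\end{gathered}
\end{equation}
Indeed, the dominant terms of a linear relation would give a nonzero
trigonometric sum that tends to zero.

\medskip\noindent\emph{Step 2: a simple oscillator.}
The curve $\mm$ of Theorem~\ref{thm:unstable} equals $\one$ near
$\sigma=0$. A uniformly small modification gives a curve $\mm^0$ with
$\mm^0(\sigma)=(1,1+\sigma)$ near $0$. By \eqref{eq:Lip} and
Lemma~\ref{lem:Rouche}, it still admits an unstable planar medium
$\mm^0\circ\Phi$.

\begin{lemma}
\label{lem:simple}
There are $\Phi_*,\psi\in C_c^\infty(\R^2)$ such that the only
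eigenvalues of $m_*=\mm^0\circ\Phi_*$ with $\re\lambda\ge0$ are $\pm\ii$.
They are simple, and their real part has positive derivative in the
direction $\psi$.
\end{lemma}

\begin{proof}
Give the real space $C_c^\infty(\R^2)$ the supremum norm. Let
$\mathcal U$ be the set of $\Phi$ for which $\mm^0\circ\Phi$ has an
eigenvalue with positive real part. By \eqref{eq:Lip} and
Lemmas~\ref{lem:Rouche} and~\ref{lem:res}, $\mathcal U$ is open and
$0\notin\overline{\mathcal U}$. Since $\mathcal U$ is nonempty, so is
$\Gamma=\partial\overline{\mathcal U}$. A point of $\Gamma$ is not in
$\mathcal U$, and has a finite nonzero number of eigenvalues on
$\ii\R_+$.

We claim that $\Gamma$ cannot be contained, near one of its points, in
the zero set of a smooth map $\Theta$ to $\R^2$ with surjective
differential. Apply the implicit function theorem in the completion,
using a plane of test functions on which $d\Theta$ is invertible. The
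zero set is then locally a graph of codimension two, so its complement
in a suitable neighbourhood is dense and path-connected. This complement
meets both open sets $\mathcal U$ and
$C_c^\infty\setminus\overline{\mathcal U}$. Any path from one to the
other meets $\Gamma$, and the claim follows.

Choose $\Phi_*\in\Gamma$ as follows. First minimize the total algebraic
multiplicity of the eigenvalues on $\ii\R_+$. Then maximize the number of
distinct ones. Then minimize the sum of their geometric multiplicities.
At a nearby point of $\Gamma$, the eigenvalues on $\ii\R_+$ all come from
those of $\Phi_*$. By the three choices, each eigenvalue of $\Phi_*$ on
$\ii\R_+$ stays on the axis, does not split, and keeps its geometric
multiplicity.

Let $\lambda$ be one of them, with right and left eigenvectors $Z,Y$. For
$\psi$ supported far from the origin, the derivative of the pencil in
the direction $\psi$ satisfies
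\begin{equation}
\label{eq:var}
\langle(\partial_\psi\cP)Z,Y\rangle=-\int\psi F,\qquad
F=\lambda\nu\eta+\nabla\mu\cdot\nabla\eta .
\end{equation}
By Lemma~\ref{lem:far}, $F\sim2\lambda\mu\eta$ on almost every ray. By
\eqref{eq:indep}, $F$ and $\bar F$ are independent near infinity, so
\eqref{eq:var} takes every complex value.

Suppose that $\lambda$ is not simple. Then we can choose $Z,Y$ with
$\langle\cC Z,Y\rangle=0$. Let $l$ be the geometric multiplicity.
Lyapunov--Schmidt reduction gives a smooth $l\times l$ matrix
$S(\lambda',\Phi)$ whose kernel has the same dimension as that of the
pencil. It vanishes at $(\lambda,\Phi_*)$, and in suitable bases one of
its entries has differential $\langle(d\cP)Z,Y\rangle$ there. Evaluate
this entry at the mean of the eigenvalues near $\lambda$, which is a
smooth function of $\Phi$. The resulting complex function $\Theta(\Phi)$
vanishes on $\Gamma$ near $\Phi_*$. Because $\langle\cC Z,Y\rangle=0$,
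its derivative in the direction $\psi$ is \eqref{eq:var}. This
contradicts the claim.

All the eigenvalues on $\ii\R_+$ are therefore simple. With
$\langle\cC Z,Y\rangle=1$, each has derivative $\int\psi F$. Suppose that
there are two, $\lambda_1$ and $\lambda_2$. Then
$F_1,\bar F_1,F_2,\bar F_2$ are independent by \eqref{eq:indep}, and
$\Theta=(\re\lambda_1,\re\lambda_2)$ contradicts the claim. So there is
exactly one. We choose $\psi$ with $\re\int\psi F>0$, and a dilation
moves the eigenvalue to $\ii$.
\end{proof}

\medskip\noindent\emph{Step 3: the law.}
Let $B=D(0,r_B)$ be such that $\Phi_*$ and $\psi$ are supported in
$\frac12B$. Fix a closed subsector $\Sigma'\subset\Sigma$, of half-angle
greater than $\pi/2$, in which $m_*$ has only the eigenvalues $\pm\ii$.
Fix $r_0\le1/10$ with $D(\ii,3r_0)\subset\Sigma'$. By \eqref{eq:Lip} and
Lemmas~\ref{lem:Rouche} and~\ref{lem:res}, there is $\delta_0>0$ with the
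following property. Every planar medium with
$\|m-m_*\|_\infty\le\delta_0$ has in $\Sigma'$ only a simple eigenvalue
$\lambda(m)\in D(\ii,r_0)$ and its conjugate, and
\begin{equation}
\label{eq:cell}
\|\cP_m(\lambda)^{-1}\|\le
C\left(1+|\lambda-\lambda(m)|^{-1}
+|\lambda-\overline{\lambda(m)}|^{-1}\right),\qquad\lambda\in\Sigma'.
\end{equation}
Inside $D(\ii,2r_0)$ this bound follows from the maximum principle for
$(\lambda-\lambda(m))\cP_m(\lambda)^{-1}$.

Call a measurable function $\Phi$ a \emph{cell} if it vanishes outside
$B$ and $\|\Phi-\Phi_*\|_\infty\le\delta_1$. Here $\delta_1$ is so small
that $\|\mm^0\circ\Phi-m_*\|_\infty\le\delta_0/2$ for every cell. Round
the functions $\Phi_*\pm\epsilon\psi$ down to multiples of $h$, taking
first $\epsilon$ and then $h\le\delta_1/2$ small. We obtain functions
$\Phi^\pm$ with values in $h\mathbb Z$, supported in $\frac12B$, such
that
\[
\|\Phi^\pm-\Phi_*\|_\infty\le\delta_1/2,\qquad
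\pm\re\lambda(\mm^0\circ\Phi^\pm)>0 .
\]

Let $\vartheta$ be smooth, with $|\vartheta(\sigma)-\sigma|\le h$ and
$\vartheta=jh$ on $[jh-h/3,jh+h/3]$ for all $j\in\mathbb Z$. In
$(h/6,h/3)$ choose disjoint intervals with centres $\sigma_{ql}^\pm$,
indexed by a sign and by integers $1\le l\le q$. On each of them add to
the second component of $\mm^0\circ\vartheta$ the function
$\pm b_q(\sigma-\sigma^\pm_{ql})^{l-1}$, multiplied by a cutoff equal to
one near the centre. Take $b_q>0$ so small that the $2q$ functions with
index $q$ have total $C^q$ norm at most $2^{-q}h$. Then $b_q\to0$, and the
resulting curve $\mm$ is smooth and satisfies
\begin{align}
\mm(\sigma)&=\mm^0(jh)&&\text{near }\sigma=jh,\label{eq:flat}\\
\mm(\sigma)&=\big(1,\ 1\pm b_q(\sigma-\sigma^\pm_{ql})^{l-1}\big)
&&\text{near }\sigma=\sigma^\pm_{ql}.\label{eq:mono}
\end{align}
Also $\|\mm-\mm^0\|_\infty\le Ch\le\delta_0/2$ if $h$ was taken small
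enough. Thus \eqref{eq:cell} holds for $\mm\circ\Phi$ whenever $\Phi$ is
a cell.

This curve $\mm$ is the law of the theorem. It does not depend on
$\Omega$, $\Omega_0$, $\cM$, $X$ or $\delta$.

\medskip\noindent\emph{Step 4: oscillators in resonance.}
Fix $N\ge1$ and $k\ge2$, and assume $0\in\Omega_0$. Let $n_1=1$, and let
$n_2,\dots,n_N$ be primes with $n_{j+1}\ge10n_j$. An \emph{assembly} is a
function
\[
\Phi(x)=\sum_{j=1}^N\Phi^j\big(\sqrt{s_j}\,(x-x_j)\big),\qquad
x_j=(3jR,0),\quad s_j\in[n_j/2,2n_j],
\]
on $G=L\Omega$, where the $\Phi^j$ are cells. Fix $\epsilon_0>0$ smaller
than $r_0/2$ and than both numbers
$\frac12|\re\lambda(\mm\circ\Phi^\pm)|$. By \eqref{eq:cell} and
Lemma~\ref{lem:glue}, we can fix $R$ so that the following holds for all
large $L$. For every assembly, the eigenvalues of $\mm\circ\Phi$ in
$\Sigma'$ are $N$ simple ones $\lambda_j$ and their conjugates, and
\begin{equation}
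\label{eq:assembly}
|\lambda_j-s_j\lambda(\mm\circ\Phi^j)|<\epsilon_0 .
\end{equation}
Zero is not an eigenvalue, since $\cA_m$ is invertible.

To handle discontinuous $\Phi$ we use the spaces
\[
\mathcal E=W_0^{1,8}(G)\times W_0^{1,4}(G),\qquad
\mathcal F=W^{-1,8}(G)\times W^{-1,4}(G).
\]
The operator $\cA_m:\mathcal E\to\mathcal F$ is a triangular isomorphism,
and $\cC_m$ is compact. Elliptic regularity, applied first to $\mu$ and
then to $\nu$, shows that all generalized eigenvectors lie in
$\mathcal E$. Eigenvalues and multiplicities are therefore unchanged.
Since $\mathcal E\subset L^\infty$ and
$\|d\nabla\mu\|_4\le\|d\|_8\|\nabla\mu\|_8$, the operator
$\cP_m(\lambda):\mathcal E\to\mathcal F$ is a continuous affine function
of $(a,1/d,d)\in L^8(G)^3$.

For $\tau_j\in[-1,1]$, let $\Phi^j$ equal $\Phi^+$ where the first
coordinate is less than $\tau_jr_B$, and $\Phi^-$ elsewhere. By the
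previous paragraph, each $\lambda_j$ is continuous in $(\tau,s)$. By
\eqref{eq:assembly}, $\re\lambda_j$ has opposite signs on the faces
$\tau_j=\pm1$, and $\im\lambda_j-n_j$ has opposite signs on the faces
$s_j=n_j/2$ and $s_j=2n_j$. The Poincar\'e--Miranda theorem gives an
assembly $\Phi_0$, with values in $h\mathbb Z$, such that
\[
\lambda_j=\ii n_j\qquad(1\le j\le N).
\]

Let $Z_j=(\mu_j,\nu_j)$ and $Y_j=(\xi_j,\eta_j)$ be its eigenvectors,
with $\langle\cC Z_j,Y_j\rangle=1$. Negative indices denote complex
conjugates, and $n_{-j}=-n_j$. Multi-indices $\alpha$ are indexed by
$\pm1,\dots,\pm N$, and $e_j$ are the unit multi-indices. Let $\cV_l$ be
the real space of vector fields on $\C^N$ with components
\[
\sum_{|\alpha|=l,\ n\cdot\alpha=n_j}Q_{j\alpha}z^\alpha,
\qquad 1\le j\le N .
\]
These are the homogeneous fields of degree $l$ that commute with the
circle action $z_j\mapsto e^{\ii n_j\theta}z_j$. Define $F^l(x)\in\cV_l$
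by the coefficients
\begin{equation}
\label{eq:F}
F_{j\alpha}=\frac{(l-1)!}{\alpha!}\sum_{j'}\alpha_{j'}\,
\nu^{\alpha-e_{j'}}
\big(\ii n_{j'}\nu_{j'}\eta_j+\nabla\mu_{j'}\cdot\nabla\eta_j\big),
\end{equation}
where $\nu^\alpha=\prod_{j'}\nu_{j'}^{\alpha_{j'}}$. Let $O$ be the open
annulus $x_1+s_1^{-1/2}(B\setminus\frac12\bar B)$. On it $\Phi_0=0$.

\begin{lemma}
\label{lem:span}
There are arbitrarily large $L$ for which the vectors $F^l(x)$,
$x\in O$, span $\cV_l$ over $\R$ for each $l\le k$.
\end{lemma}

\begin{proof}
Multiplying the eigenvectors by nonzero constants transforms $F^l$ by an
invertible linear map of $\cV_l$. In this proof we may thus normalize
all $Z_j$ and $Y_j$ in $H^1$. Let $L\to\infty$ along a sequence for which
$(\tau,s)$ converges and the eigenvectors converge weakly.

By Lemma~\ref{lem:res}(a), the $H^1$ norm of an eigenvector is bounded by
a constant times its $H^1$ norm on $\{m\ne\one\}$. By Caccioppoli's
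inequality for \eqref{eq:form}, the latter is bounded by a constant times
its $L^2$ norm on a fixed disc. The limits are therefore nonzero. Since
the media converge boundedly in measure, the limits are eigenvectors of a
planar medium. Outside the discs $x_j+\frac12s_j^{-1/2}\bar B$ the
convergence is locally smooth, and the limits are analytic on this
connected set. Spanning is an open condition on finitely many values. It
is thus enough to prove that the limiting functions $F_{j\alpha}$, with
$j$ of both signs and $n\cdot\alpha=n_j$, are linearly independent over
$\C$ near infinity.

Put $\kappa_{\pm j}=(1\pm\ii)\sqrt{n_j/2}$ for $j>0$. By
Lemma~\ref{lem:far}, on almost every ray
\[
F_{j\alpha}\sim\frac{(l-1)!}{\alpha!}\,\kappa_jE_{j\alpha}\,
\nu^\alpha\eta_j\sim c\,r^se^{-E_{j\alpha}r},\qquad
E_{j\alpha}=\kappa\cdot(\alpha+e_j).
\]
Here $c\ne0$, because $\re E_{j\alpha}>0$. The number $1$ and the square
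roots of distinct primes are linearly independent over $\mathbb Q$, and
hence so are the $2N$ numbers $\kappa_j$. Thus $E_{j\alpha}$ determines
$\alpha+e_j$. This in turn determines $j$, since
$n\cdot(\alpha+e_j)=2n_j$. The exponents are distinct, and
\eqref{eq:indep} applies.
\end{proof}

Fix such an $L$, so large that all assemblies are supported in
$L\Omega_0$.

\medskip\noindent\emph{Step 5: prescribing the reduced equation.}
The Taylor expansion of \eqref{eq:Z} at $Z=0$, up to degree $k$, depends
on $\Phi$ only through
\[
J(\Phi)=\big(\partial_\sigma^l(a,1/d,d)\circ\Phi\big)_{0\le l<k}
\in L^8(G)^{3k}.
\]
Each term is a bounded multilinear map from copies of $\mathcal E$ into
$\mathcal F$, and depends continuously and affinely on $J$. The expansion
therefore makes sense for every real $J$ near $J^0=J(\Phi_0)$.

As in the usual computation of normal forms \cite{HI}, we look for
\[
W(z)=\sum_{1\le|\alpha|\le k}W_\alpha z^\alpha,\qquad
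V_j(z)=\lambda_jz_j
+\sum_{2\le|\alpha|\le k,\ n\cdot\alpha=n_j}V_{j\alpha}z^\alpha
\]
such that $Z=W(z)$, with $\dot z=V(z)$, satisfies \eqref{eq:Z} through
degree $k$. Let $\ell_j=\langle\cC_{\mm\circ\Phi_0}\,\cdot\,,Y_j\rangle$.
In degree one, $(\lambda_j,W_{e_j})$ is the continuation of the simple
eigenpair $(\ii n_j,Z_j)$, normalized by $\ell_j(W_{e_j})=1$. For
$|\alpha|\ge2$ the equation is
\begin{equation}
\label{eq:hom}
\cP(\alpha\cdot\lambda)W_\alpha
+\sum_{j:\,n_j=n\cdot\alpha}V_{j\alpha}\,\cC W_{e_j}=-\mathcal N_\alpha ,
\end{equation}
where $\mathcal N_\alpha$ is a polynomial in $J$ and in the coefficients
of lower degree. If the sum is empty, $\cP(\alpha\cdot\lambda)$ is
invertible for $J$ near $J^0$. Otherwise it has one term. We then impose
$\ell_j(W_\alpha)=0$, and the system for $(W_\alpha,V_{j\alpha})$ is
invertible because $\ii n_j$ is simple. Thus $W$ and $V$ are smooth
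functions of $J$ near $J^0$, and $W$ is real by uniqueness. We write
\[
V(z)=(\ii n_jz_j)_j+\mathcal R(J)(z),\qquad
\mathcal R(J)\in\cV=\bigoplus_{l=1}^k\cV_l .
\]

\begin{lemma}
\label{lem:onto}
There is a family of assemblies $\Phi_\gamma$, smooth in $(x,\gamma)$,
such that $\mathcal R(J(\Phi_\gamma))$ covers a neighbourhood of $0$ in
$\cV$ as $\gamma$ ranges over a closed Euclidean ball.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:span}, $\cV$ has a basis $F^{l_i}(y_i)$,
$1\le i\le M$, with $y_i\in O$. Moving the points slightly, we may take
them distinct. We use this basis to identify $\cV$ with $\R^M$. Let
$\varrho$ be small, $q\ge k$ and $|\gamma|\le2$. Define $\Psi_\gamma$ by
changing the value of $\Phi_0$ on each disc
$D_i=D(y_i,\varrho\sqrt{|\gamma_i|})$ from $0$ to $\sigma^\pm_{ql_i}$,
where $\pm$ is the sign of $\gamma_i$. By \eqref{eq:mono}, the expanded
coefficients on $D_i$ are
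\[
a=1,\qquad d=1\pm b_q\nu^{l_i-1},\qquad
1/d=1\mp b_q\nu^{l_i-1}+O(b_q^2).
\]
In particular $J(\Psi_\gamma)-J^0=O(b_q)$.

By \eqref{eq:flat}, the expanded equation is linear at $J^0$. Hence
$\mathcal R(J^0)=0$, and for $J(\Psi_\gamma)$ the coefficients $W_\alpha$
and $V_{j\alpha}$ with $|\alpha|\ge2$ are $O(b_q)$. Every term of
$\mathcal N_\alpha$ containing one of them is $O(b_q^2)$. To first order
we may therefore substitute $Z=\sum z_jZ_j$ and $\dot z_j=\ii n_jz_j$ in
the new terms of the equation. The pairing of these terms with $Y_j$ is
\[
-b_q\sum_i\operatorname{sgn}\gamma_i\int_{D_i}
\nu^{l_i-1}\left(\eta_j\,\partial_t\nu+\nabla\mu\cdot\nabla\eta_j\right).
\]
The coefficient of $z^\alpha$ in the integrand is \eqref{eq:F}. Pairing
\eqref{eq:hom} with $Y_j$, and doing the same with the eigenvalue
equation in degree one, we find
\[
\mathcal R(J(\Psi_\gamma))
=b_q\sum_i\operatorname{sgn}\gamma_i\int_{D_i}F^{l_i}\,dx+O(b_q^2)
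=\pi\varrho^2b_q\big(\gamma+O(\varrho)+O(b_q/\varrho^2)\big).
\]
Choose $\varrho$, and then $q$, so that the error in the last bracket is
at most $1/4$.

Now mollify $\Psi_\gamma(x)$ in $(x,\gamma)$ to obtain $\Phi_\gamma$. The
cells of $\Psi_\gamma$ vanish near $\partial B$ and lie within
$\delta_1/2$ of the continuous function $\Phi_*$. For a small
mollification radius, $\Phi_\gamma$ is therefore an assembly. As the
radius tends to zero, $\Phi_\gamma\to\Psi_\gamma$ in $L^8$, and hence
$J(\Phi_\gamma)\to J(\Psi_\gamma)$ in $L^8$, uniformly for
$|\gamma|\le1$. We can thus fix the radius so that
\[
\left|\mathcal R(J(\Phi_\gamma))/(\pi\varrho^2b_q)-\gamma\right|
\le1/2\qquad(|\gamma|\le1).
\]
By Brouwer's fixed point theorem, the image contains the ball of radius
$\pi\varrho^2b_q/2$.
\end{proof}

Let $Q=\sum_{l\le k}Q^l\in\cV$ be arbitrary. By Lemma~\ref{lem:onto},
there is $c>0$ such that for each $\epsilon\in(0,1)$ some
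$\gamma_\epsilon$ satisfies
\[
\mathcal R(J(\Phi_{\gamma_\epsilon}))=c\sum_l\epsilon^{k-l}Q^l .
\]
Along a sequence $\epsilon\to0$ we have $\gamma_\epsilon\to\gamma_0$.
Since $k\ge2$, the eigenvalues at $\gamma_0$ include $\pm\ii n_j$. By
Step~4 these are simple, and all the others have negative real part.

Apply Lemma~\ref{lem:CM} at $\gamma_0$, with smoothness $k+2$. As
$\Phi_\gamma$ is smooth, so are the functions $W_\alpha$. The projection
of $W(z)$ onto $\mathcal X_c$ is a local diffeomorphism, uniformly for
$\gamma$ near $\gamma_0$, so $z$ is a coordinate on $\mathcal W_\gamma$.
By uniqueness of the Taylor coefficients, the vector field on
$\mathcal W_\gamma$ has Taylor polynomial $V$ of degree $k$ in this
coordinate. The bounds on the remainder are uniform in $\gamma$.
Replacing $z$ by $\epsilon z$, we obtain on $\mathcal W_{\gamma_\epsilon}$
\begin{equation}
\label{eq:red}
\dot z_j=\ii n_jz_j+\varepsilon\big(Q_j(z)+O(\epsilon)\big),\qquad
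\varepsilon=c\,\epsilon^{k-1},
\end{equation}
with the error measured in $C^1$ on any fixed ball.

\medskip\noindent\emph{Step 6: the invariant manifold.}
Choose $N$ so large that $\cM$ embeds in $(0,\infty)\times\C^{N-1}$.
Extend $X$ to a field $\tilde X$ on a tubular neighbourhood, adding a
strong contraction towards $\cM$ so that $\cM$ is normally hyperbolic. On
$\{z_1\ne0\}$ use the coordinates
\[
z_j=y_je^{\ii n_j\theta},\qquad
y\in(0,\infty)\times\C^{N-1},\quad\theta\in S^1 .
\]
The field $(\ii n_jz_j)_j$ is $\partial_\theta$, and $(\tilde X,0)$
commutes with the circle action. Cut off the latter field, approximate it
in $C^1$ on a ball by a polynomial field, and average over the action.
This gives $k\ge2$ and $Q\in\cV$ with $Q$ as $C^1$-close as we wish to
$(\tilde X,0)$ near $\cM\times S^1$.

We apply Steps 4 and 5 with these $N$, $k$ and $Q$. Then \eqref{eq:red}
becomes
\[
\dot y=\varepsilon(\tilde X(y)+\tilde r_1),\qquad
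\dot\theta=1+\varepsilon\tilde r_2,
\]
with $\varepsilon$ and the $C^1$ norms of $\tilde r_1,\tilde r_2$
arbitrarily small. Take $T\in2\pi\mathbb N$ with
$|\varepsilon T-1|\le2\pi\varepsilon$. In the variables $(y,\theta-t)$
and the time $\varepsilon t$, Gronwall's inequality shows that the
time-$T$ map is $C^1$-close to the product of the time-one map of
$\tilde X$ with the identity of $S^1$. Lemma~\ref{lem:HPS} gives an
attracting invariant manifold $\mathcal T$, which is a $C^1$-small graph
over $\cM\times S^1$. The flow commutes with the time-$T$ map, so the
maximality of $\mathcal T$ makes it invariant under the flow. Projecting
the vector field on this graph to $\cM\times S^1$ gives (ii) with
$\omega=1$.

It remains to prove attraction in $\mathcal X$. Let $\rho_{\mathcal W}$
and $\rho_{\mathcal T}$ be the distances to the centre manifold and to
$\mathcal T$. Let $S$ be the solution map of \eqref{eq:Z} for a large
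multiple of $T$. On a small neighbourhood of $\mathcal T$, the map $S$
has a Lipschitz constant $\Lambda$ and halves $\rho_{\mathcal W}$. It also
halves $\rho_{\mathcal T}$ at points of the centre manifold. Comparing a
point with a nearest point of the centre manifold, we get
\[
\rho_{\mathcal T}\circ S\le\tfrac12\rho_{\mathcal T}
+(\Lambda+1)\rho_{\mathcal W}.
\]
So $S$ contracts $\rho_{\mathcal T}+4(\Lambda+1)\rho_{\mathcal W}$ by the
factor $3/4$, which proves (i).

The control $f=\Delta\Phi_{\gamma_\epsilon}$ is smooth, has integral
zero, and is supported in $L\Omega_0$. The substitution \eqref{eq:scale}
returns to $\Omega$ and gives $\omega=L^2$.
\end{proof}

\begin{corollary}
For the law of Theorem~\ref{thm:main} and any $\Omega_0\subset\Omega$ as
there, each of the following occurs for some time-independent
$f\in C_c^\infty(\Omega_0)$: at least any prescribed finite number of
stable nonconstant periodic orbits; an attracting invariant torus of any
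prescribed positive dimension; an attracting compact invariant manifold
on which the flow has positive topological entropy.
\end{corollary}

\begin{proof}
For the first two assertions take $\cM$ to be a finite set or a torus.
For the third let $X$ be the suspension of Smale's horseshoe map of
$S^2$. For small $\delta$, the $S^2$ component of the return map to
$S^2\times S^1$ is uniformly close to the horseshoe map. Consider paths
whose projection crosses the horseshoe square in the expanding direction.
Each contains two subpaths, lying over two fixed disjoint closed strips,
whose images are again such paths. Every sequence of the two strips is
therefore followed by some orbit, and the return map has entropy at least
$\log2$.
\end{proof}


\end{document}
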